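# A Short Correctness Proof for Fixed-Cardinality Search in SMT with Lean Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite model finder of Reynolds, Tinelli and Barrett rests on a DPLL($T$) strategy that creates cardinality constraints as it runs. Their main theorem states that this strategy is sound, complete and terminating on ground clauses. We give a short, self-contained proof. Its central observation is that a large enough cardinality bound is a pure literal, so the solver can never refute it. The printed statement needs two corrections, which we justify by counterexamples. First, termination needs a condition on theory explanations. We assume that all but finitely many are *lean*, as all pure equality explanations and all of the strategy's own theory conflicts and clique lemmas are. Second, inputs that constrain the total domain size need one additional conflict check.

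## 1 Introduction

Satisfiability modulo theories (SMT) solvers can look for finite models of quantified formulas by alternating between two tasks. They find a small model of a set of ground clauses, and they add instances of the quantified formulas that this model falsifies. Reynolds, Tinelli and Barrett [11] solve the first task with a theory FCC of equality with finite cardinality constraints, and a strategy called *fixed-cardinality* $\mathsf{check}_{\mathrm{FCC}}$. The correctness of that strategy [11, Theorem 4] is the main technical result of their paper.

The difficulty is termination. The usual argument for DPLL($T$) needs a finite supply of atoms, but this strategy creates a new size bound whenever the previous one is refuted. The small model property does not settle the matter, because an unsatisfiable input entails the negation of every bound.

We resolve this by looking only at polarity. A sufficiently large bound never occurs negated in a clause that the solver can use, and resolution creates no new literals. Hence that bound is never refuted. This one argument covers both the individual sorts and their total size. It needs no auxiliary decision procedure, no prior theorem for a single sort, and no analysis of how lower bounds are derived.

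Read literally, the theorem in [11] is false, and we prove it with two corrections.

1. Unrestricted theory propagation can make the strategy diverge (Examples 1 and 2). We prove termination for every run whose theory explanations are lean (Definition 1), with finitely many exceptions allowed. A finite run satisfies this hypothesis trivially, so no terminating run is excluded. The correctness of the answers does not depend on it.
2. The strategy can answer sat wrongly if the input mentions the total size of the domains (Example 3). We add a check that never applies to other inputs.

The number of sorts, the ground input and the decision heuristic remain arbitrary. The proof also shows that the model found has minimum total size.

Section 2 discusses earlier work, and Sections 3 and 4 set up the logic and the transition system. Section 5 describes the strategy and proves the theorem. Section 6 supplies the short arguments that connect it to quantified formulas.

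## 2 Related Work

The closest work is [11], which builds on two conference papers [12, 13] and on Reynolds's dissertation [10]. Its proof passes through a general theorem on DPLL($T$), a criterion for strategies, and a theorem for a single sort. It then bounds the new atoms by examining how each kind of lower bound could have been derived. That step takes for granted that literals entailing a large lower bound on a sort must mention many terms. Leanness takes the place of this tacit assumption. We know of no later proof of the theorem.

The DPLL($T$) framework is due to Nieuwenhuis, Oliveras and Tinelli [8], and the variant used here to Krstić and Goel [6]. Termination from a finite stock of new literals is the principle behind splitting on demand [1] and MCSat [4]. Our measure on assignments is a numerical form of the standard lexicographic ones [2, 7, 8]. Resizing models of ground equalities is also standard, for instance in theory combination [14]. Pure literals go back to Davis and Putnam [3]. Our contribution is their use in Lemma 2.

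In MACE-style model finding, Reger, Suda and Voronkov [9] use the size literals in a conflict clause to decide which domains should grow. That idea is related to ours, but it guides an outer search over separate SAT problems. For model-based instantiation, see [5, 13].

## 3 Preliminaries

Fix a signature $\Sigma$ with uninterpreted sorts $S_1,\dots,S_n$, where $n\ge1$, the two-element sort Bool, and uninterpreted function symbols. Predicates are encoded as equalities with true, and free variables are treated as constants.

In an interpretation, $|S_i|$ is the size of the domain of $S_i$, and $|\Sigma|=\sum_i|S_i|$ is the *total size*. The letters $X,Y$ range over $\Sigma,S_1,\dots,S_n$. The atoms of FCC are the ground equalities $s\approx t$ and the *cardinality atoms* $[X\le j]$, which assert $|X|\le j$. The latter are written $\mathsf{card}_{X,j}$ in [11]. We write $[X>j]$ for the negation of $[X\le j]$.

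The least possible size of $X$ is $m_X$, where $m_{S_i}=1$ and $m_\Sigma=n$. Atoms with $j<m_X$ are identified with falsity and simplified away.

A clause is a finite set of literals, and the notation $D\vee l$ presumes $l\notin D$. The complement of $l$ is $\bar l$. A *tautology* is a clause containing complementary literals. The *split* on an atom $a$ is the tautology $a\vee\neg a$. Validity, satisfiability and entailment refer to FCC unless stated otherwise.

**Lemma 1.** *Let $U$ be a finite set of ground terms closed under subterms, and let $r\ge1$. Suppose that the terms of sort $S_i$ in $U$ take at most $r$ values in some interpretation. Then that interpretation can be modified so that $|S_i|=r$, without changing the other domains or the value of any term in $U$.*

*Proof.* Take any $r$-element set containing those values as the new domain. Keep true, false and the function entries used in evaluating $U$, and define all other entries arbitrarily. The values are preserved by induction on terms. ∎

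## 4 The DPLL($T$) Framework

**States.** A state is a triple $\langle M,F,C\rangle$. The *assignment* $M$ is a sequence of literals, some marked as decisions. The component $F$ is a set of clauses, and $C$ is either a *conflict clause* or the symbol no. A run on a finite input $F_0$ starts in $\langle\emptyset,F_0,\mathsf{no}\rangle$. We write $M^{[i]}$ for the longest prefix of $M$ with at most $i$ decisions. A clause is *false in $M$* if $M$ contains the complements of all its literals.

An *explanation* for $l$ over an assignment $N$ is a clause $D\vee l$ such that $D$ is false in $N$ and the atom of $l$ is unassigned in $N$. It is either taken from $F$ or is a valid clause supplied by the theory solver. In the second case it is a *theory explanation*.

**Transition rules.**

- **Propagate.** Append to $M$ a literal that has an explanation over $M$ and whose atom occurs in $F$.
- **Decide.** Append, as a decision, a literal whose atom occurs in $F$ and is unassigned.
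- **Conflict.** Set $C$ to a clause that is false in $M$ and is valid or belongs to $F$.
- **Explain.** If $C=D'\vee\bar l$, and $D\vee l$ explains $l$ over the part of $M$ before $l$, set $C$ to $D'\cup D$.
- **Learn.** Add to $F$ a valid clause or the current conflict clause.
- **Backjump.** If $C=D\vee l$, where $D$ is false in $M^{[i]}$ and $\bar l\notin M^{[i]}$, set $M$ to $M^{[i]}\,l$ and $C$ to no.

Each Conflict is followed by *conflict analysis*. This applies Explain zero or more times, stopping at a point where $C$ is empty or Backjump applies. In the first case the run returns unsat. In the second it learns $C$ and backjumps.

**Invariants.** Each rule visibly preserves the following properties.

- **(I1)** $M$ assigns only atoms of $F$, each at most once, and any conflict clause $C$ is false in $M$.
- **(I2)** Each non-decision literal of $M$ has an explanation over the part of $M$ before it. After Backjump, this is the clause just learned.
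- **(I3)** $F_0$ entails $F$, any conflict clause $C$, and $M^{[0]}$.

By (I1), *explanations and conflict clauses are never tautologies*.

Conflict analysis is finite, since Explain decreases $\sum_{l\in C}2^{p(l)}$, where $p(l)$ is the position of $\bar l$ in $M$. It also cannot get stuck. If $C$ is nonempty, take $l\in C$ with $p(l)$ largest. Either $\bar l$ is a decision and Backjump applies, or Explain applies by (I2).

## 5 Solving Finite Cardinality Constraints

### 5.1 The Strategy

The *counter* $k_X$ is the least $j\ge m_X$ with $[X>j]\notin M$. We abbreviate $k_{S_i}$ to $k_i$. By (I1),

$$[X\le j]\in M\quad\text{implies}\quad k_X\le j. \tag{1}$$

Let $E$ be the set of equalities and disequalities in $M$. The terms occurring in $E$, including subterms, fall into *classes*: two terms share a class when $E$ entails that they are equal.

The strategy proceeds in rounds. A round applies Propagate any number of times and then performs the first applicable step below.

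1. If a clause of $F$ is false in $M$, raise it as a conflict.
2. If $[X\le k_X]\notin M$ for some $X$, take the first such $X$ in the order $\Sigma,S_1,\dots,S_n$. Decide $[X\le k_X]$ if this atom occurs in $F$, and otherwise learn its split.
3. If $\sum_i k_i>k_\Sigma$, raise the conflict $[\Sigma>k_\Sigma]\vee\bigvee_i[S_i\le k_i-1]$.
4. If $E$ is unsatisfiable, raise the negation of an unsatisfiable subset of $E$ as a conflict.
5. If $[S_i\le k],[S_i>j]\in M$ with $k<j$, raise the conflict $[S_i>k]\vee[S_i\le j]$.
6. If $[\Sigma>j]\in M$, its atom occurs in $F_0$, and $\sum_i k_i\le j$, raise the conflict $[\Sigma\le j]\vee\bigvee_i[S_i>k_i]$.
7. Suppose that $[S_i\le k]\in M$ and that $E$ entails that $k+1$ of its terms $t_0,\dots,t_k$ of sort $S_i$ are pairwise distinct. If the *clique lemma* $[S_i>k]\vee\bigvee_{p<q}t_p\approx t_q$ is not in $F$, learn it.
8. If an atom of $F$ is unassigned, decide it with either polarity.
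9. If some $S_i$ has more than $k_i$ classes, choose representatives $s,t$ of two of them with $E\not\models s\not\approx t$, and learn the split on $s\approx t$.
10. Return sat.

This is fixed-cardinality $\mathsf{check}_{\mathrm{FCC}}$, obtained by unfolding Figures 2, 5, 7 and 8 of [11]. Step 1 is the propositional conflict rule, which that pseudocode leaves implicit. Step 6 is our additional check.

Step 9 can always be carried out. Otherwise $E$ would entail that $k_i+1$ representatives are pairwise distinct. Since Steps 2, 7 and 8 do not apply, their clique lemma would be in $F$ and fully assigned. None of its literals can be in $M$, so Step 1 would apply.

The split in Step 9 is also new. The atom $s\approx t$ is unassigned by the choice of $s$ and $t$, whereas every atom of $F$ is assigned. Thus no round gets stuck, and *every round that does not return changes $M$ or enlarges $F$*.

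### 5.2 Bounding the Cardinalities

**Definition 1 (Lean clause).** A valid clause is *lean* if

- **(a)** deleting any one literal of the form $[X>j]$ makes it invalid, and
- **(b)** each of its literals of the form $[\Sigma\le j]$ is an atom occurring in $F_0$.

Every valid clause without cardinality atoms is lean, whether or not it is minimal. This covers Step 4. The clauses of Steps 3, 5, 6 and 7 are lean too, and (b) is evident for them. For (a), delete a literal $[X>j]$. In Step 3, the remainder is false when all domains are large. In Steps 5 and 6, it is false when $X$ is large and the other uninterpreted sorts are singletons. In Step 7, it is false in any model of $E$, and one exists because Step 4 does not apply.

**Lemma 2.** *If all but finitely many of the theory explanations used in a run are lean, then the counters are bounded in that run.*

*Proof.* Call the non-lean theory explanations *exceptional*. Choose $b$ greater than the number of subterms of $F_0$, and greater than every $j$ such that an atom $[Y\le j]$ occurs in $F_0$ or in an exceptional explanation. Put $b_{S_i}=b$ and $b_\Sigma=n(b+1)$.

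Suppose that $k_X>b_X$ for some $X$ at some point, and cut off the run at the first such state. In this part of the run, every term is a subterm of $F_0$. Every atom $[Y\le j]$ has $j\le b_Y$, since only Step 2 creates cardinality atoms. The last assignment contains the literal
$$\lambda=[X>b_X].$$

*No lean clause over these atoms contains $\lambda$, unless it is a tautology.* Suppose that $D\vee\lambda$ is a counterexample. By (a), some interpretation falsifies $D$. Let $r=b$ if $X$ is a sort, and $r=b+1$ if $X=\Sigma$. Using Lemma 1 on the subterms of $F_0$, shrink to size $r$ every larger domain that is counted in $|X|$.

Now $\lambda$ is false. The equalities and disequalities of $D$ remain false. So do its literals $[Y>j]$, since no domain grew. Consider a literal $[Y\le j]$ of $D$ for which $|Y|$ changed. Then $|Y|\ge r$ still holds, and $j<r$ in each possible case:

- If $Y=\Sigma$, then $j<b$ by (b).
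- If $Y$ is a sort and $X=\Sigma$, then $j\le b<r$.
- If $Y=X$ is a sort, then $j\le b$, and $j\ne b$ because $D\vee\lambda$ is not a tautology.

So the valid clause $D\vee\lambda$ has been falsified, which proves the claim.

By the choice of $b$, the literal $\lambda$ is also absent from $F_0$ and from the exceptional explanations. Tautologies, including splits, never serve as explanations or conflicts, and Explain creates no new literals. By induction along the run, $\lambda$ therefore occurs in no explanation and no conflict clause.

Hence $\lambda$ entered $M$ as a decision. It did so in Step 8, because Step 2 decides only positive literals. Step 2 did not apply at that moment, so some $[X\le j]$ with $j\le b_X$ precedes $\lambda$ in $M$. By (1), $k_X\le b_X$ in the last state, a contradiction. ∎

### 5.3 Correctness

**Theorem 1.** *For every finite set $F_0$ of ground FCC clauses, the strategy of Section 5.1 (which includes Step 6) has the following properties.*

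1. *If a run returns* unsat*, then $F_0$ is unsatisfiable.*
2. *If all but finitely many of the theory explanations used in a run are lean, then the run returns an answer.*
3. *If a run returns* sat*, then its final assignment $M$ propositionally entails $F_0$ and has a model with $|S_i|=k_i$ for all $i$. No model of $F_0$ has smaller total size.*

*Proof.* *Soundness)* By (I3), $F_0$ entails the empty conflict clause.

*Termination)* The run creates no new terms, so by Lemma 2 it uses a finite number $N$ of atoms. Hence $F$ is enlarged only finitely often. Read $M$ as an $N$-digit numeral in base 3: write 1 for each decision and 2 for each other literal, and pad on the right with zeros. Propagate and Decide raise a digit from 0. Backjump raises a digit from 1 to 2 and preserves all earlier digits. So every change to $M$ increases the numeral, and $M$ changes only finitely often. There are thus finitely many rounds, and each of them is finite.

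*Completeness)* At the end of the run, none of Steps 1–9 applies. By Steps 1 and 8, $M$ contains a literal of every clause of $F\supseteq F_0$. By Step 4, $E$ has a model. By Step 9, the terms of $E$ of sort $S_i$ take at most $k_i$ values in it. Lemma 1 then gives a model $\mathcal I$ of $E$ with $|S_i|=k_i$ for all $i$.

This model satisfies the following cardinality literals of $M$:

- every $[X\le j]$, by (1) and Step 3;
- every $[S_i>j]$, since $j<k_i$ by Steps 2 and 5;
- every $[\Sigma>j]$ whose atom occurs in $F_0$, by Step 6.

Hence $\mathcal I$ satisfies $F_0$, and so it satisfies $M^{[0]}$ by (I3).

It remains to check the literals $[\Sigma>j]\in M$ whose atoms were created in Step 2. In any state with a decision, the first decision was made when the assignment was $M^{[0]}$. Let $k$ be the value of $k_\Sigma$ at that time. By Step 2, $[\Sigma\le k]$ either lies in $M^{[0]}$ or is that decision, so $k_\Sigma$ still equals $k$. Thus $k_\Sigma$ can always be computed from $M^{[0]}$ alone. Since $M^{[0]}$ never shrinks, $k_\Sigma$ never decreases. The remaining literals therefore have $j<k_\Sigma$ and lie in $M^{[0]}$. So $\mathcal I$ satisfies $M$.

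Finally, either $k_\Sigma=n$ or $[\Sigma>k_\Sigma-1]\in M^{[0]}$. By (I3) and Step 3, every model of $F_0$ has total size at least $k_\Sigma\ge\sum_i k_i$. ∎

### 5.4 Why the Corrections Are Needed

The following runs are all permitted by the rules and pseudocode of [11]. They concern that abstract description, and we make no claim about its implementation. The first two show that neither condition of Definition 1 can simply be dropped.

**Example 1.** Let $n=1$ and $F_0=\{a\not\approx a\}$, and propagate $a\not\approx a$. Step 2 splits on $[\Sigma\le1]$. The next round may propagate $[\Sigma>1]$ with the valid explanation $a\approx a\vee[\Sigma>1]$. Step 2 then splits on $[\Sigma\le2]$, and the pattern repeats without ever reaching Step 4. These explanations satisfy (b) but not (a).

**Example 2.** Let $n=2$ and $F_0=\{[S_1\le1],\ a\not\approx a'\vee c\not\approx c'\}$, with four constants of sort $S_1$. Propagate $[S_1\le1]$. After Step 2 decides $[\Sigma\le k]$, propagate $[S_2>j]$ for $1\le j\le k-2$ as these atoms become available, using
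$$[\Sigma\le k-1]\vee[S_1>1]\vee[S_2>j].$$
Then propagate $a\approx a'$ using $[\Sigma>k]\vee[S_2\le k-2]\vee a\approx a'$, and likewise $c\approx c'$. The second input clause is now false. Conflict analysis with these explanations adds $[\Sigma>k]$ to $M^{[0]}$, and the process repeats for every $k\ge2$. All the theory explanations satisfy (a).

**Example 3.** Let $n=1$ and $F_0=\{[S_1\le1],[\Sigma>1]\}$, which is unsatisfiable. Propagate both literals. Step 2 creates and decides $[\Sigma\le2]$. Without Step 6, the next round returns sat.

Arbitrary theory explanations can still be allowed, at the price of a preprocessing step. Choose $b$ from $F_0$ alone as in Lemma 2, add the unit clauses $[X\le b_X]$, and propagate them first. Satisfiability is preserved, since shrinking all larger domains to size $b$ changes the truth value of no atom of $F_0$. The counters are then bounded by (1), and the termination proof applies without leanness.

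## 6 Finite Model Finding for Quantified Formulas

Two further results connect the ground solver to the model finder [11, Theorems 2 and 5]. We include them to complete the account. Their proofs are condensed forms of the arguments in [11].

### 6.1 The Model Finding Loop

Let $T$ be any background theory. To *purify* a formula, put it in clausal form, treating its universally quantified subformulas as atoms. Replace each positive literal $\forall\mathbf x\,\varphi$ by a fresh Boolean *proxy* variable $a$, and record the equivalence $a\Leftrightarrow\forall\mathbf x\,\varphi$. Replace each negative one by its instance at fresh Skolem constants, and repeat. The result is a set $F$ of ground clauses and a set $A$ of equivalences. Proxies occur only as positive literals in $F$, and never in a body $\varphi$.

The loop looks for a $T$-satisfiable assignment $M$ that propositionally entails $F$, and returns unsat if the ground solver reports that none exists. Otherwise it takes a $T$-model $\mathcal I$ of $M$. For each proxy $a\in M$, a heuristic chooses substitutions $\sigma$ for the corresponding formula $\forall\mathbf x\,\varphi$. If none is chosen for any proxy, the loop returns sat. Otherwise it adds the purified formulas $\neg a\vee\varphi\sigma$ to $(F,A)$ and repeats.

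**Theorem 2.** *Let $(F,A)$ be a purified input. If the ground solver is sound, the answer* unsat *implies that $F\cup A$ is $T$-unsatisfiable. If the heuristic chooses nothing only for formulas true in $\mathcal I$, the answer* sat *implies that $F\cup A$ is $T$-satisfiable.*

*Proof.* The added instances follow from $A$. Purifying them preserves satisfiability: give each new proxy the truth value of its formula, and let the new Skolem constants denote a counterexample to theirs if one exists. This proves the first claim.

For the second, modify $\mathcal I$ by giving each proxy the truth value of its formula. Then $A$ holds. Every non-tautological input clause contains a literal of $M$. That literal is either proxy-free or a proxy whose formula is true in $\mathcal I$. In both cases it remains true. ∎

### 6.2 Model-Based Instantiation

Let $\varphi$ be quantifier-free, with variables $x_1,\dots,x_d$ ranging over finite, linearly ordered domains of $\mathcal I$. Evaluating $\varphi$ at a tuple also computes a set of *critical variables*. For a variable $x$, this set is $\{x\}$. For an application of a function or logical operator, one selects arguments whose values determine the result, and takes the union of their sets.

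The heuristic $\mathcal H_m$ of [11] scans tuples in lexicographic order, beginning with the least. At a tuple $\mathbf v$, it records $\mathbf v$ if $\varphi$ is false there. Let $p$ be the largest index of a critical variable, or $0$ if there is none. The scan moves to the first later tuple that differs from $\mathbf v$ in one of the first $p$ entries, and stops if there is none.

**Theorem 3.** *For such $\varphi$ and $\mathcal I$, the heuristic $\mathcal H_m$ records no tuple if and only if $\mathcal I\models\forall\mathbf x\,\varphi$.*

*Proof.* By structural induction, any tuple that agrees with $\mathbf v$ on the critical variables computed at $\mathbf v$ gives $\varphi$ the same value as $\mathbf v$. Each skipped tuple therefore has the value of the last visited tuple before it. So some tuple falsifies $\varphi$ exactly when some visited tuple does. ∎

## 7 Conclusion

With lean explanations, the fixed-cardinality strategy terminates because a large enough size bound is never available to be refuted. With the additional check on input constraints about total size, its answers are correct for arbitrary explanations, and its models have minimum total size. The only model theory needed is the resizing of a domain in Lemma 1.

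## References

1. C. Barrett, R. Nieuwenhuis, A. Oliveras, C. Tinelli. Splitting on demand in SAT modulo theories. LPAR 2006, LNCS 4246, 512–526.
2. J. C. Blanchette, M. Fleury, C. Weidenbach. A verified SAT solver framework with learn, forget, restart, and incrementality. IJCAR 2016.
3. M. Davis, H. Putnam. A computing procedure for quantification theory. *J. ACM* 7(3), 1960.
4. L. de Moura, D. Jovanović. A model-constructing satisfiability calculus. VMCAI 2013.
5. Y. Ge, L. de Moura. Complete instantiation for quantified formulas in satisfiability modulo theories. CAV 2009.
6. S. Krstić, A. Goel. Architecting solvers for SAT modulo theories: Nelson–Oppen with DPLL. FroCoS 2007.
7. F. Marić, P. Janičić. Formalization of abstract state transition systems for SAT. *Logical Methods in Computer Science* 7(3:19), 2011.
8. R. Nieuwenhuis, A. Oliveras, C. Tinelli. Solving SAT and SAT modulo theories: from an abstract Davis–Putnam–Logemann–Loveland procedure to DPLL($T$). *J. ACM* 53(6), 2006.
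9. G. Reger, M. Suda, A. Voronkov. Finding finite models in multi-sorted first-order logic. SAT 2016. arXiv:1604.08040.
10. A. Reynolds. *Finite Model Finding in Satisfiability Modulo Theories.* PhD thesis, University of Iowa, 2013.
11. A. Reynolds, C. Tinelli, C. Barrett. Constraint solving for finite model finding in SMT solvers. *Theory and Practice of Logic Programming* 17(4), 516–558, 2017. Statements and figures are cited from arXiv:1706.00096.
12. A. Reynolds, C. Tinelli, A. Goel, S. Krstić. Finite model finding in SMT. CAV 2013, 640–655.
13. A. Reynolds, C. Tinelli, A. Goel, S. Krstić, M. Deters, C. Barrett. Quantifier instantiation techniques for finite model finding in SMT. CADE 2013.
14. C. Tinelli, C. G. Zarba. Combining nonstably infinite theories. *J. Automated Reasoning* 34(3), 2005.
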